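# Query Complexity of Estimating the Optimal Cost in Subspace Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subspace clustering fits $K$ flats of dimension $r$ to $n$ data points. High-dimensional data are usually reduced first to a few linear measurements per point, and Charikar and Waingarten asked how many measurements are needed to retain the optimal cost. For $r,K\ge2$ and $n\ge4K^2r$, we prove that estimating this cost within a factor $1+\varepsilon$ requires
$$\Omega\big(r\,(\min\{r,K,\log(n/r)\}+\log K)/\varepsilon^2\big)$$
measurements. The bound holds for every $\ell_p$ cost, for adaptively chosen measurements, and for arbitrary post-processing. For the least-squares cost and $\varepsilon\le1$ it is tight in all parameters. We also show that $\Omega(r\min\{r,K,\log(n/r)\}/\log r)$ queries remain necessary when the algorithm may multiply the data matrix on both sides and only seeks a $\mathrm{poly}(r)$ approximation. Both lower bounds come from a configuration in which two flats can nearly cover all but any one of exponentially many points, yet cannot cover them all.

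**Index Terms.** Subspace clustering, projective clustering, sketching, matrix–vector queries, mixed linear regression, lower bounds.

## I. Introduction

Many collections of high-dimensional signals lie close to a union of a few low-dimensional flats [1]. Given training points $X=[x_1,\dots,x_n]\in\mathbb R^{m\times n}$, the quality of the best such model is
$$\mathrm{OPT}(X)\triangleq\inf_{S_1,\dots,S_K}\Big\|\big(\min_a\operatorname{dist}(x_i,S_a)\big)_{i\le n}\Big\|_p,\tag{1}$$
where the $S_a$ are linear, or affine, subspaces of dimension at most $r$. This is known as subspace clustering or projective clustering. For $p=2$ it contains principal component analysis ($K=1$) and $K$-means (affine, $r=0$).

The main question of Charikar and Waingarten [2] is how small $t$ can be if a random matrix $G\in\mathbb R^{t\times m}$ is to satisfy $\mathrm{OPT}(GX)=(1\pm\varepsilon)\mathrm{OPT}(X)$. The published results are mostly upper bounds.

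For general $K$ and $r$, Cohen *et al.* [3] obtain $O(Kr/\varepsilon^2)$ when $p=2$, and Kerber and Raghvendra [4] obtain $O(r^2\log(r/\varepsilon)\log n/\varepsilon^3)$ for all $p$. In [2] the bounds are $\tilde O(pr^2/\varepsilon^3)$ for one flat and $O((K\log\log n+p+\log(1/\varepsilon))/\varepsilon^3)$ for $K$ lines. For $K$ centers and fixed $p$, Makarychev *et al.* [5] prove that $O(\log(K/\varepsilon)/\varepsilon^2)$ dimensions suffice, and that a Gaussian matrix needs $\Omega(\log K/\varepsilon^2)$. We know of no published lower bound for the optimal cost that is superlinear in $r$.

As stressed in [2], retaining the optimal cost is a weaker requirement than retaining the cost of every partition. This makes lower bounds harder. One distorted partition, however poor, refutes the stronger guarantee. For the optimal cost, one needs many partitions that are all nearly optimal, and one must show that no other partition does better. We construct such data and obtain lower bounds for:

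- **The optimal cost alone.** The algorithm returns a single number, which may be any function of its observations. The bound is matched for $p=2$, which answers the question of [2] for the least-squares cost when $r,K\ge2$ and $n\ge4K^2r$.
- **Data-dependent access.** Measurements may be adaptive. Up to a factor $\log r$, the leading term also applies to all algorithms built from products with $X$ and $X^\top$, such as the randomized SVD and Krylov methods.
- **All exponents and approximation factors.** We cover $1\le p\le\infty$, linear and affine flats, and every $\varepsilon>0$.

Section II sets the notations and Section III states the results. Section IV relates clustering to a regression problem, which Section V uses to build the hard instances. The lower bounds are proved in Sections VI and VII and compared with earlier work in Section VIII. The matching upper bound is in the Appendix.

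## II. Notations

The norm $\|\cdot\|$ is the Euclidean or the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\sigma_{\min}$ is the smallest singular value. The letters $c,C$ denote positive absolute constants that may change between occurrences. Logarithms are natural.

Throughout, $r,K\ge2$, $n\ge4K^2r$, and
$$N\triangleq r\min\{r,\,K,\,\log(n/r)\}.$$
Unless stated otherwise, $p\in[1,\infty]$ is arbitrary and (1) may be read with either linear or affine flats.

Mapping flats by an injective matrix $U$, or by its pseudo-inverse, gives
$$\sigma_{\min}(U)\,\mathrm{OPT}(X)\le\mathrm{OPT}(UX)\le\|U\|\,\mathrm{OPT}(X).\tag{2}$$

Suppose that a test between two laws $\mathbb Q_0,\mathbb Q_1$ has error probabilities summing to at most $2/3+0.06$. Their total variation distance is then at least $1/3-0.06$. Since this distance is at most $\frac12\sqrt{\chi^2}$, we get
$$\chi^2(\mathbb Q_1\|\mathbb Q_0)>0.29.\tag{3}$$

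## III. Main Results & Outline of the Approach

### A. Role of the access model

An algorithm knows the shape of $X$, may be randomized, and has unlimited computing power. It chooses each query after seeing the previous answers. We consider two kinds of access:

- **Q1 (sketching):** choose $g\in\mathbb R^m$ and receive $X^\top g$, that is, one linear measurement of every point;
- **Q2 (matrix–vector products):** make a query of type Q1, or choose a vector $w$ and receive $Xw$.

Let $t_1(\varepsilon)$ and $t_2(\varepsilon)$ be the least numbers of queries, in Q1 and Q2 respectively, that suffice for the following task. For every $m$ and every $X$ with $m$ rows and at most $n$ columns, return with probability at least $2/3$ a number $V$ such that
$$\mathrm{OPT}(X)\le V\le(1+\varepsilon)\,\mathrm{OPT}(X).$$
For $\varepsilon\le1$, a random projection with $\mathrm{OPT}(GX)=(1\pm\varepsilon/3)\mathrm{OPT}(X)$ yields such an algorithm in Q1 after rescaling.

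### B. Main results

**Theorem 1.** *For every $\varepsilon>0$,*
$$t_1(\varepsilon)\ \ge\ c\,\frac{N+r\log K}{\log(1+\varepsilon^2)}.$$

**Theorem 2.** *For every $\varepsilon>0$,*
$$t_2(\varepsilon)\ \ge\ c\,\frac{N}{\log\big(r(1+\varepsilon)\big)}.$$

The following upper bound shows how sharp these estimates are.

**Proposition 1.** *Let $p=2$, $\varepsilon\le1$ and $t\ge C(N+r\log K)/\varepsilon^2$. If $G\in\mathbb R^{t\times m}$ has independent $\mathcal N(0,1/t)$ entries, then $\mathrm{OPT}(GX)=(1\pm\varepsilon/3)\mathrm{OPT}(X)$ with probability at least $0.9$.*

**Corollary 1.** *For $p=2$ and $\varepsilon\le1$, we have $t_1(\varepsilon)=\Theta((N+r\log K)/\varepsilon^2)$. If moreover $K\le2^r$, then $cN/\log r\le t_2(1)\le CN$.*

The second assertion uses that $r\log K=O(N)$ in this range.

### C. Role of encodable sets

For a finite set $\Theta\subset\mathbb R^D$ and a matrix $B\in\mathbb R^{D\times D}$, let
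$$\operatorname{val}_\Theta(B)\triangleq\min_{\theta\in\Theta}\|B\theta\|.$$

**Definition 1.** The set $\Theta$ is *encodable* if the following holds for every probability law on invertible matrices $B$ and every $\eta>0$. There are an integer $d$ and a deterministic matrix $X_0$, with $d+D$ rows and at most $n$ columns, such that
$$\mathbb P\Big(\big|\mathrm{OPT}\big((I_d\oplus B)X_0\big)-\operatorname{val}_\Theta(B)\big|>\eta\Big)\le\eta.$$

Since $X_0$ does not depend on $B$, a query to the data reveals no more than a query to $B$. The next theorem is the core of the paper.

**Theorem 3.**

*(a) If $q\le r-1$ and the sets $P_1,\dots,P_q\subset\mathbb R^D$ have a common cardinality $J\le K$, then $P_1+\dots+P_q$ is encodable.*

*(b) There is an integer $N_0$ with $cN\le N_0\le r^2$ such that $\{\pm b_1\pm\dots\pm b_j\}$ is encodable for any $j\le N_0$ nonzero vectors $b_i\in\mathbb R^D$.*

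Thus flats of dimension $r$ can carry out a minimization over a hypercube of dimension up to order $r^2$. To prove Theorem 1, we shrink $B$ along a random element of $\Theta$. To prove Theorem 2, we use the signs as binary digits, so that $\operatorname{val}_\Theta(B)$ detects whether $B$ is nearly singular.

## IV. Linearization of the Cost Function

When the flats are forced to stay near prescribed subspaces, clustering becomes a mixed regression problem. In that problem we control which regressors may be used for each sample.

A *system* consists of linear subspaces $A_1,\dots,A_K$ of a Euclidean space and finitely many *samples* $(z,y)$ with $z\in\bigcup_aA_a$. Each sample is declared *hard* or *soft*. We assume:

- **A1:** the $A_a$ are distinct and have dimension $r$;
- **A2:** for each $a$, the soft samples include $Kr+1$ *anchors* $(z,0)$ with $z\in A_a$, any $r+1$ of these $z$ being affinely independent;
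- **A3:** for each hard sample $(z,y)$, the vector $y$ is orthogonal to every $A_a$ that contains $z$.

Let $\Pi_a$ and $\Pi_a^\perp$ be the orthogonal projections onto $A_a$ and $A_a^\perp$. A family $T$ of linear maps $T_a:A_a\to A_a^\perp$ is *admissible* if, for every hard sample, some $a$ satisfies $z\in A_a$ and $T_az=y$. Given offsets $o_a\in A_a^\perp$, define
$$\Psi(T,o)\triangleq\Big\|\Big(\min_{a:\,z\in A_a}\|\Pi_a^\perp y-T_az-o_a\|\Big)_{(z,y)\text{ soft}}\Big\|_p .$$
Let $X_M$ have a column $Mz+y$ for each soft sample and a column $M(Mz+y)$ for each hard sample.

**Lemma 1.** *Assume A1–A3 and that an admissible family exists. With infima over admissible $T$,*
$$\inf_{T,o}\Psi(T,o)\le\liminf_{M\to\infty}\mathrm{OPT}(X_M)\le\limsup_{M\to\infty}\mathrm{OPT}(X_M)\le\inf_T\Psi(T,0).\tag{4}$$

*Proof.* It suffices to prove the right inequality with linear flats and the left one with affine flats.

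For the right inequality, take $S_a=\{u+T_au/M:u\in A_a\}$. Every hard column lies exactly in one of these subspaces. For a soft column with $z\in A_a$, the choice $u=Mz+\Pi_ay$ shows that its distance to $S_a$ is at most $\|\Pi_a^\perp y-T_az\|+O(1/M)$.

For the left inequality, take a sequence $M\to\infty$ and flats whose costs tend to the lower limit. This limit is finite by the first part. After passing to a subsequence, the assignment of columns to nearest flats does not depend on $M$.

Fix $a$. By A2, some $r+1$ anchors $z_0,\dots,z_r$ of $A_a$ are assigned to the same flat $S$. Hence $S$ contains points $s_l=Mz_l+O(1)$. For large $M$, the points $\Pi_as_l/M=z_l+O(1/M)$ are affinely independent. Let $u\mapsto T_a^Mu+o_a^M$ be the affine map that sends them to the vectors $\Pi_a^\perp s_l=O(1)$. Then $T_a^M$ and $o_a^M$ are bounded, and $S$ is the affine hull of the $s_l$. The map
$$\varphi_a(x)\triangleq\Pi_a^\perp x-T_a^M\Pi_ax/M-o_a^M$$
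vanishes on $S$ and is $(1+O(1/M))$-Lipschitz. Therefore
$$\|\varphi_a(x)\|\le(1+O(1/M))\operatorname{dist}(x,S).\tag{5}$$

If a sample is assigned to $S$, then (5) is bounded at its column. The leading term of $\varphi_a$ is $M\Pi_a^\perp z$ or $M^2\Pi_a^\perp z$, so $z\in A_a$. In particular, $S$ cannot receive $r+1$ anchors of another $A_b$, by A1. The $K$ subspaces therefore correspond bijectively to the $K$ flats.

Pass to a further subsequence with $T_a^M\to T_a$ and $o_a^M\to o_a$. For a hard column assigned to flat $a$, A3 gives $\varphi_a=M(y-T_a^Mz)-o_a^M$. This is bounded, so $T_az=y$, and $T$ is admissible. For a soft column assigned to flat $a$, we have $\varphi_a\to\Pi_a^\perp y-T_az-o_a$. By (5), the limiting cost is at least $\Psi(T,o)$. ∎

## V. Encodable Sets (Proof of Theorem 3)

### A. Common part of the constructions

We build systems in $\mathbb R^d\oplus\mathbb R^D$ that depend on an integer $\lambda\ge2$ but not on $B$. The vectors named $e,\tau,k,f,u$ below are distinct members of an orthonormal basis of $\mathbb R^d$. Each $A_a$ is completed to dimension $r$ by basis vectors used nowhere else.

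Each $A_a$ contains a vector $\tau_a$ that is orthogonal to all the other subspaces. The subspace $A_1$ also contains vectors $k_1,\dots,k_q$. Both constructions include:

- the sample $(\tau_a,0)$, once as a hard sample and once as a soft sample, for each $a$;
- the two soft *probes* $\big(\pm2^{-1/p}(\tau_1+k_1+\dots+k_q),\,0\big)$;
- fixed generic anchors, multiplied by a small factor specified below.

These are $K^2r+3K+2\le n/2$ samples.

Every admissible $T$ has $T_a\tau_a=0$. For $z\in A_a$ orthogonal to $\tau_a$, the hard sample $(\tau_a+z,y)$ thus *imposes* the equation $T_az=y$ on that single map. The soft copies of $(\tau_a,0)$, and the triangle inequality for the two probes, give
$$\|o_a\|\le\Psi(T,o)\quad\text{for all }a,\qquad\Big\|\sum_{g=1}^qT_1k_g\Big\|\le\Psi(T,o).\tag{6}$$
When $o=0$, the $\ell_p$ norm of the two probe residuals equals $\|\sum_gT_1k_g\|$.

For invertible $B$, we apply $I_d\oplus B$ to all subspaces and samples. This preserves A1 and A2, and replaces $X_M$ by $(I_d\oplus B)X_M$. In each construction we check A3 and show that both ends of (4) tend to $\operatorname{val}_\Theta(B)$ as $\lambda\to\infty$.

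This implies encodability, because pointwise convergence implies convergence in probability. First choose $\lambda$ so that the upper limit in $M$ of the error is below $\eta$ with probability at least $1-\eta/2$. Then choose an integer $M$ large enough, and let $X_0=X_M$.

### B. One choice per dimension: part (a)

Let $k_1,\dots,k_q$ belong to exactly $A_1,\dots,A_J$. Add the hard samples $(k_g,\theta)$ for all $g\le q$ and $\theta\in P_g$. There are at most $Kr\le n/2$ of them. Multiply the anchors by $1/\lambda$. All subspaces lie in $\mathbb R^d$, so A3 holds.

After applying $I_d\oplus B$, the $J$ vectors $T_1k_g,\dots,T_Jk_g$ must include the $J$ distinct elements of $BP_g$. Hence $T_1k_g\in BP_g$, and (6) gives $\Psi(T,o)\ge\operatorname{val}_\Theta(B)$.

Conversely, any choice of $T_1k_g\in BP_g$ extends to an admissible family that does not depend on $\lambda$. The best choice gives $\Psi(T,0)\le\operatorname{val}_\Theta(B)+O(1/\lambda)$. This proves (a).

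### C. Exponentially many choices per dimension: part (b)

If $r\le6$ or $K=2$, then $N\le6r$, and (a) with $P_g=\{\pm b_g\}$ gives (b) with $N_0=r-1$. Assume now $r\ge7$ and $K\ge3$. Set
$$h\triangleq\min\Big\{\Big\lfloor\frac{r-5}2\Big\rfloor,\ K,\ \Big\lfloor\log_2\frac n{5r}\Big\rfloor\Big\},\qquad q\triangleq\min\Big\{\Big\lfloor\frac{r-1}3\Big\rfloor,\ \Big\lfloor\frac{K-1}2\Big\rfloor\Big\lfloor\frac{r-1}{2h+4}\Big\rfloor\Big\}.$$
Then $h\ge\max\{1,cN/r\}$. Since $h\le K$ and $2h+4\le r-1$, we have $q\ge(r-1)/48$. Thus $N_0\triangleq qh$ lies between $cN$ and $r^2$.

Pad the list $b_1,\dots,b_j$ with zeros and split it into $q$ groups of $h$ vectors. Let $W=2^h$. List the signed sums of group $g$, with repetitions, as $\theta_{g,0},\dots,\theta_{g,W-1}$. Then $\Theta=\{\sum_g\theta_{g,v_g}:0\le v_g<W\}$.

*Subspaces.* Each group $g$ receives its own vectors $f_0,\dots,f_h,u_+,u_-$, where we omit the index $g$, and the vector $k_g$. It also receives a pair of *hosts* among $A_2,\dots,A_K$. Both hosts contain these $h+4$ vectors and the span of the $\theta_{g,w}$, which takes at most $2h+4$ dimensions. The subspace $A_1$ contains only $u_+,u_-,k_g$ from this group.

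There are $\lfloor(K-1)/2\rfloor$ disjoint pairs, and each can host $\lfloor(r-1)/(2h+4)\rfloor$ groups. The choice of $q$ therefore keeps all dimensions at most $r$. We write $T_+,T_-$ for the maps of the two hosts of the group under discussion.

*Hard samples.* Impose the ten equations
$$T_\pm f_0=e,\quad T_\pm(u_\pm-f_h)=0,\quad T_\pm u_\mp=0,\quad T_\pm k_g=0,\quad T_1u_\pm=0,\tag{7}$$
where $e$ is orthogonal to every subspace. For $1\le i\le h$, add the two hard samples
$$(f_i-f_{i-1},\,0),\qquad(f_i-\lambda^{2^{i-1}}f_{i-1},\,0).\tag{8}$$
Only the two hosts can fit them. All hard responses are multiples of $e$, so A3 holds.

*Soft samples.* For $0\le w<W$, add the *option*
$$\sqrt\lambda\,\big(\lambda^{-w}u_++\lambda^{w-W+1}u_-+k_g,\ \theta_{g,w}\big).\tag{9}$$
Its first component lies in the two hosts and in $A_1$, and in no other subspace. Multiply the anchors by $\lambda^{-W}$. The groups add at most $q(10+2h+2^h)\le\frac73r2^h\le n/2$ samples.

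Forcing a binary choice with a pair of samples is a device from the hardness proof for mixed regression in [7]. The opposite geometric progressions in (9) follow Har-Peled's argument that two slabs have no coreset [6]. Such progressions alone do not prevent two flats from covering every point. The chain (8) prevents this by fixing the product of the two slopes.

**Lemma 2.** *For every admissible $T$ and every group, there is $v\in\{0,\dots,W-1\}$ with*
$$T_+u_+=\lambda^ve,\qquad T_-u_-=\lambda^{W-1-v}e.\tag{10}$$
*Conversely, any indices $v_1,\dots,v_q$ and any fixed values $T_1k_g\in A_1^\perp$ are realized by an admissible family with $\max_a\|T_a\|=O(\lambda^{W-1})$.*

*Proof.* Suppose that $T_+f_{i-1}$ and $T_-f_{i-1}$ are nonzero multiples of $e$, as they are for $i=1$. Then neither map can fit both samples in (8), so each fits exactly one. In passing from $f_{i-1}$ to $f_i$, one value is multiplied by $\lambda^{2^{i-1}}$ and the other is unchanged.

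Let $v$ be the sum of $2^{i-1}$ over the steps at which the value of $T_+$ is multiplied. Then $T_+f_h=\lambda^ve$ and $T_-f_h=\lambda^{W-1-v}e$, and (7) gives (10).

For the converse, make these choices according to the binary digits of $v_g$. Different groups use different basis vectors, so the choices are independent. Set each map to zero on all directions not yet specified. ∎

Now apply $I_d\oplus B$. The vector $B\theta_{g,w}$ lies in both hosts and is orthogonal to $A_1$. By (7) and (10), the residual norms of option $w$ with zero offsets are:

| Map used | $T_+$ | $T_-$ | $T_1$ |
|---|---|---|---|
| Residual norm | $\lambda^{1/2+v_g-w}$ | $\lambda^{1/2+w-v_g}$ | $\sqrt\lambda\,\lVert B\theta_{g,w}-T_1k_g\rVert$ |

Thus one host nearly fits all $w>v_g$, the other nearly fits all $w<v_g$, and neither fits $w=v_g$.

For the right end of (4), choose the $v_g$ to attain $\operatorname{val}_\Theta(B)$ and set $T_1k_g=B\theta_{g,v_g}$. Every option then has residual at most $\lambda^{-1/2}$, and every anchor has residual $O(1/\lambda)$. Hence
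$$\Psi(T,0)\le\operatorname{val}_\Theta(B)+O(\lambda^{-1/2}).$$

For the left end, let $L=\operatorname{val}_\Theta(B)+1$ and $\sqrt\lambda>2L$. It suffices to consider admissible $T$ and offsets with $\Psi(T,o)\le L$. By (6), the offsets have norm at most $L$. Option $v_g$ therefore has residual at least $\sqrt\lambda-L>L$ in both hosts, and its minimum must be attained by $T_1$. This gives
$$\|B\theta_{g,v_g}-T_1k_g\|\le2L/\sqrt\lambda .$$
Summing over $g$ and using (6) yields $\Psi(T,o)\ge\operatorname{val}_\Theta(B)-2qL/\sqrt\lambda$. This completes the proof of Theorem 3. ∎

## VI. Sketching Complexity (Proof of Theorem 1)

We use the second moment method for spiked covariance matrices; see, e.g., [8], [9].

### A. An overlap estimate

Let $\Theta(q,\ell)\subset\mathbb R^{q\ell}$ consist of the unit vectors made of $q$ blocks of length $\ell$, each block having a single nonzero entry equal to $\pm q^{-1/2}$. By Theorem 3, both $\Theta(r-1,\lfloor K/2\rfloor)$ and $\Theta(N_0,1)$ are encodable.

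**Lemma 3.** *If $\theta,\theta'$ are independent and uniform on $\Theta(q,\ell)$, and $a=q\log(2\ell)/320$, then $\mathbb E\exp(a\langle\theta,\theta'\rangle^2)\le1.27$.*

*Proof.* The number $J$ of blocks in which the supports agree is binomial with parameters $q$ and $1/\ell$. Given $J=j$, the variable $q\langle\theta,\theta'\rangle$ is a sum of $j$ independent signs.

If $j\le40q/\log(2\ell)$, the sub-Gaussian bound for this sum shows that the conditional expectation is at most $(1-2aj/q^2)^{-1/2}\le\sqrt{4/3}$.

For larger $j$, we have $a\langle\theta,\theta'\rangle^2\le aj/q\le\frac j2\log(2\ell)$ and $\mathbb P(J=j)\le(\mathrm eq/(j\ell))^j$. The contribution of this $j$ is therefore at most
$$\Big(\frac{\mathrm e\,\log(2\ell)\sqrt{2\ell}}{40\,\ell}\Big)^j\le10^{-j},$$
because $\log x\le2\sqrt x/\mathrm e$. The total is at most $\sqrt{4/3}+1/9<1.27$. ∎

### B. Reduction to a testing problem

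Fix an encodable $\Theta=\Theta(q,\ell)$, let $D=q\ell$ and $F=1+2\varepsilon$, and consider
$$H_0:\ B=I,\qquad H_1:\ B=I-(1-1/F)\,\theta\theta^\top,\quad\theta\text{ uniform on }\Theta.$$
Then $\operatorname{val}_\Theta(B)$ equals $1$ under $H_0$ and $1/F$ under $H_1$.

Apply Definition 1 to the equal mixture of these two laws. Give the algorithm the data
$$X=m^{-1/2}\,\Gamma\,(I_d\oplus B)X_0,$$
where $\Gamma$ is an independent $m\times(d+D)$ standard Gaussian matrix.

The singular values of $m^{-1/2}\Gamma$ tend to one in probability as $m\to\infty$. Take $\eta$ small and then $m$ large. By (2), under each hypothesis $\mathrm{OPT}(X)$ is as close as we wish to $\operatorname{val}_\Theta(B)$, except with probability $0.02$. Comparing the output with a fixed threshold strictly between $(1+\varepsilon)/F$ and $1$ thus gives a test to which (3) applies.

### C. Information in adaptive measurements

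We may assume that the algorithm makes exactly $t$ queries $g_1,\dots,g_t$ and that they are orthonormal, since answers in the span of earlier queries are already known. Reveal the vectors $(I_d\oplus B)^\top\Gamma^\top g_i$, which determine the answers.

Given $B$ and the past, $\Gamma^\top g_i$ is standard Gaussian. The revealed vectors are therefore independent with law $\mathcal N(0,I_d\oplus B^2)$, whatever the strategy. Under $H_1$ we have $B^2=I-\gamma\theta\theta^\top$ with $\gamma=1-F^{-2}$.

For two such covariances $\Sigma,\Sigma'$, the product of their likelihood ratios with respect to $\mathcal N(0,I)$ has expectation $\det(I-(\Sigma-I)(\Sigma'-I))^{-1/2}$. Hence
$$1+\chi^2=\mathbb E\big(1-\gamma^2\langle\theta,\theta'\rangle^2\big)^{-t/2}\le\mathbb E\exp\Big(\frac t2\langle\theta,\theta'\rangle^2\log\frac1{1-\gamma^2}\Big),$$
by convexity of $x\mapsto-\log(1-\gamma^2x)$ on $[0,1]$. Moreover,
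$$\frac1{1-\gamma^2}=1+\frac{(F^2-1)^2}{2F^2-1}\le1+16\varepsilon^2\le(1+\varepsilon^2)^{16}.$$

If $8t\log(1+\varepsilon^2)\le q\log(2\ell)/320$, Lemma 3 gives $\chi^2\le0.27$, which contradicts (3). Therefore
$$t>\frac{q\log(2\ell)}{2560\,\log(1+\varepsilon^2)}.$$
The choices $(q,\ell)=(N_0,1)$ and $(r-1,\lfloor K/2\rfloor)$ give the two terms of Theorem 1. ∎

## VII. Matrix–Vector Complexity (Proof of Theorem 2)

The instance of Section VI is easy in Q2, where power iteration finds the spike. We replace it by a nearly singular square matrix.

### A. Hiding a small singular value

Let $\mathbb P_0$ be the standard Gaussian law on $\mathbb R^{D\times D}$. For $0<\alpha<1$, let $\mathbb P_\alpha$ have density $|\det B|^{-\alpha}/Z_\alpha$ with respect to $\mathbb P_0$. Write $\rho_k$ for the norm of a standard Gaussian vector in $\mathbb R^k$. Gram–Schmidt orthogonalization gives $Z_\alpha=\prod_{k=1}^D\mathbb E\rho_k^{-\alpha}$. This is finite and tends to infinity as $\alpha\uparrow1$.

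The next lemma uses the fact that adaptive queries leave a fresh Gaussian block, as in the lower bounds for rank and smallest eigenvalue in [10], [11].

**Lemma 4.** *Let $D\ge11$ and $t\le(D-1)/10$. For any $t$ adaptive products with $B$ or $B^\top$, the $\chi^2$ divergence of the transcript under $\mathbb P_\alpha$ from the transcript under $\mathbb P_0$ is at most $19/81$.*

*Proof.* Work under $\mathbb P_0$. We reveal extra information so as to maintain the following invariant. In orthonormal bases determined by the past, all of $B$ is known except for a $k\times k$ block $B_k$, which is standard Gaussian and independent of the past. Initially $k=D$.

A right query is answered by revealing $B_kv$ for one unit vector $v$. Set $\rho_k=\|B_kv\|$ and $u=B_kv/\rho_k$, and reveal $B_k^\top u$ as well. In bases beginning with $u$ and $v$,
$$B_k=\begin{pmatrix}\rho_k&*\\0&B_{k-1}\end{pmatrix}.$$
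By rotation invariance, $B_{k-1}$ is standard Gaussian and independent of everything revealed. A left query is handled symmetrically.

After $t$ queries, $|\det B|=|\det B_{D-t}|\prod_{k>D-t}\rho_k$, and these factors are independent. The likelihood ratio of the enlarged transcript is thus $\prod_{k>D-t}\rho_k^{-\alpha}/\mathbb E\rho_k^{-\alpha}$.

Jensen's inequality gives $\mathbb E\rho_k^{-2\alpha}\le(k-2)^{-\alpha}$ and $\mathbb E\rho_k^{-\alpha}\ge k^{-\alpha/2}$. Consequently,
$$1+\chi^2\le\prod_{k=D-t+1}^D\frac k{k-2}=\frac{D(D-1)}{(D-t)(D-t-1)}\le\Big(\frac{10}9\Big)^2.\qquad∎$$

### B. Detecting it from the clustering cost

Let $F=1+\varepsilon$, $b=\lceil\log_2(10^6Fr^7)\rceil$ and $D=\lfloor N_0/b\rfloor\le r^2$. At least one query is always needed, to distinguish the zero matrix from data with positive cost. This proves Theorem 2 when $D<11$, so assume $D\ge11$. Set
$$\sigma\triangleq\frac1{100D^{3/2}},\qquad\delta\triangleq\frac1{8000FD^3}.$$

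Let $\Theta\subset\mathbb R^D$ consist of the vectors whose first coordinate is $\pm1$ and whose other coordinates have the form $\sum_{l=0}^{b-1}\pm2^l\delta$. It involves $1+(D-1)b\le N_0$ signs, so it is encodable. Since $2^b\delta\ge100\sqrt D$, these sums approximate every number in $[-100\sqrt D,100\sqrt D]$ within $\delta$.

Consider first $\mathbb P_0$. If $\sigma_{\min}(B)<\sigma$, some column is within $\sigma\sqrt D$ of the span of the others. Each such distance is the absolute value of a standard Gaussian variable, so this has probability at most $\sigma D^{3/2}=0.01$. Every $\theta\in\Theta$ has norm at least one. Hence $\operatorname{val}_\Theta(B)\ge\sigma$ with probability at least $0.99$.

Consider now $\mathbb P_\alpha$, and let $v$ be a unit right singular vector for $\sigma_{\min}(B)$. For $\alpha$ close enough to one, each of the following fails with probability at most $0.01$:

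1. $\sigma_{\min}(B)\le\sigma/(800F\sqrt D)$. Indeed, $\mathbb P_\alpha(\sigma_{\min}>x)\le x^{-\alpha D}/Z_\alpha\to0$ for fixed $x>0$.
2. $\|B\|_F\le10D$. By homogeneity of the determinant, $\|B\|_F^2$ is chi-squared with $D^2-\alpha D$ degrees of freedom, and Markov's inequality applies.
3. $|v_1|\ge1/(100\sqrt D)$. By rotation invariance, $v$ is uniform on the sphere up to sign, so $\mathbb P_\alpha(|v_1|\le x)\le x\sqrt D$.

When all three hold, rounding $v/v_1$ to an element of $\Theta$ gives
$$\operatorname{val}_\Theta(B)\le100\sqrt D\,\sigma_{\min}(B)+10D\cdot\delta\sqrt D\le\frac\sigma{4F}.$$

Apply Definition 1 to $(\mathbb P_0+\mathbb P_\alpha)/2$ with $\eta=\sigma/(4F)<0.005$, and run the algorithm on $X=(I_d\oplus B)X_0$. Each query is simulated by one product with $B$ or $B^\top$.

Outside events of probabilities at most $0.02$ and $0.04$ respectively, a correct output is at least $3\sigma/4$ under $\mathbb P_0$ and at most $\sigma/2$ under $\mathbb P_\alpha$. Thus (3) applies. Since $19/81<0.29$, Lemma 4 forces $t>(D-1)/10$. Finally, $N_0\ge cN$ and $b\le C\log(rF)$, which proves Theorem 2. ∎

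## VIII. Worked Examples

We take $p=2$ and $\varepsilon\le1$, so that Corollary 1 applies.

*Example 1 (Few clusters).* If $K\le r$ and $n\ge r2^K$, then $t_1(\varepsilon)=\Theta(Kr/\varepsilon^2)$. The bound of Cohen *et al.* [3] uses only that the fitted matrix has rank $O(Kr)$. It is nevertheless optimal here, even for estimating the cost. By Theorem 2, a Krylov method also needs $\Omega(Kr/\log r)$ products, within a logarithm of the dimension that the $K$ flats can span.

*Example 2 (Many clusters).* If $r\le K\le2^r$ and $n\ge r2^r$, then $t_1(\varepsilon)=\Theta(r^2/\varepsilon^2)$. In particular, the bound of Makarychev *et al.* [5] for centers has no analogue of the form $r\cdot\mathrm{poly}(\log K,1/\varepsilon)$ for flats. This negative conclusion holds for every $p$ and in both access models.

*Example 3 (Moderately many points).* If $\log(n/r)\le\min\{r,K\}$, then $t_1(\varepsilon)=\Theta(r\log(n/r)/\varepsilon^2)$. A logarithmic dependence on the number of points, as in the bound of Kerber and Raghvendra [4], is therefore necessary until $n/r$ becomes exponential in $\min\{r,K\}$.

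## IX. Conclusion and Discussion

We determined, up to constants, the number of adaptive linear measurements needed to estimate the optimal least-squares cost of subspace clustering. For constant accuracy and $K\le2^r$, products on both sides of the data matrix can save at most a factor $O(\log r)$. The lower bounds rest on Theorem 3, in which a constant number of dimensions in one flat record a choice among exponentially many options.

Several questions remain. The lower bounds hold for all $p$ and $\varepsilon$, but we prove a matching upper bound only for $p=2$ and $\varepsilon\le1$. We do not treat $n<4K^2r$. In the matrix–vector model, we leave open the logarithmic gap, the term $r\log K$, and the dependence on small $\varepsilon$.

Finally, the hard instances contain points of very different scales. They rule out better worst-case guarantees for real data, but they do not settle the problem for integer data with polynomially bounded entries.

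## Appendix: Proof of Proposition 1

Let $s=r+1$. For $p=2$,
$$\mathrm{OPT}(X)^2=\min_{P\in\mathfrak P}\|X(I-P)\|_F^2 .$$
Here $\mathfrak P$ consists of the orthogonal projections that are block diagonal for some partition into at most $K$ clusters. For linear flats, each block has rank at most $r$. For affine flats, each block has rank at most $s$ and fixes the all-ones vector. We control all $P\in\mathfrak P$ at once.

### A. Two standard tools

First, by Guruswami and Sinop [12], every matrix $Z$ has at most $2s$ columns such that the projection $\Pi$ onto their span satisfies
$$\|(I-\Pi)Z\|_F^2\le2\min_{\operatorname{rank}Z_0\le s}\|Z-Z_0\|_F^2.\tag{11}$$

Second, let $E=G^\top G-I$. For a subspace $S$, let $\delta(S)$ be the supremum of $|\langle u,Ev\rangle|$ over unit vectors $u,v\in S$. The Gaussian singular value bounds [13] give
$$\mathbb P\big(\delta(S)>2x+x^2\big)\le2\mathrm e^{-y^2/2},\qquad x=(\sqrt{\dim S}+y)/\sqrt t,\quad y\ge0.\tag{12}$$
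Consider at most $\mathrm e^k$ subspaces of dimension at most $k$, where $1\le k\le t$. A union bound and integration give
$$\big(\mathbb E\max_S\delta(S)^4\big)^{1/4}\le C\sqrt{k/t}.\tag{13}$$

### B. Sparse decomposition of residuals

**Lemma 5.** *Let $Z$ be any matrix, $P\in\mathfrak P$ and $Y=Z(I-P)$. Each column $Y_i$ is a finite sum of vectors, each in the span of at most $3s$ columns of $Z$, whose norms add up to a number $a_i$. Moreover $(\sum_ia_i^2)^{1/2}\le5\|Y\|_F$.*

*Proof.* It suffices to treat one block. Take $\Pi$ from (11) and let $Z'=(I-\Pi)Z$. Then $\|Z'\|_F^2\le2\|Y\|_F^2$ and
$$Y=\Pi Y+Z'-Z'P.$$
The columns of the first two terms already have the required form.

For the third term we use Maurey's sampling argument [14]. Let $m_i=\sum_l|P_{li}|\|Z'_l\|\le\sqrt{P_{ii}}\|Z'\|_F$. If $m_i>0$, draw the vector $m_i\operatorname{sign}(P_{li})Z'_l/\|Z'_l\|$ with probability $|P_{li}|\|Z'_l\|/m_i$, and let $\zeta_i$ be the average of $s$ independent draws. Otherwise let $\zeta_i=0$.

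Then $\zeta_i$ lies in the span of at most $3s$ columns of $Z$, and its mean is $(Z'P)_i$. Writing this mean as a finite sum gives a decomposition of total norm $\mathbb E\|\zeta_i\|$. Moreover,
$$\sum_i\mathbb E\|\zeta_i\|^2\le\|Z'P\|_F^2+\frac{\operatorname{tr}P}s\|Z'\|_F^2\le4\|Y\|_F^2 .$$
The lemma follows since $1+\sqrt2+2<5$. ∎

If $\delta_0$ bounds $\delta(S)$ on the span of any $6s$ columns of $Z$, Lemma 5 yields
$$|\langle Y,EY\rangle_F|\le25\,\delta_0\|Y\|_F^2.\tag{14}$$
Take $Z=X$. There are at most $\binom n{6s}$ spans to control, so (13), (14) and Markov's inequality prove the proposition for $t\ge Cr\log(n/r)/\varepsilon^2$.

### C. The bound independent of $n$

It remains to treat $t\ge CH/\varepsilon^2$ with $H=r(\min\{r,K\}+\log K)$. As in [3], write $X=Z+R$, where $Z=XP^\star$ for an optimal $P^\star$. Fix $P\in\mathfrak P$, and set $Y=Z(I-P)$ and $Q=\|X(I-P)\|_F$. Then $\|R\|_F\le Q$, $\|Y\|_F\le2Q$, and
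$$\|GX(I-P)\|_F^2-Q^2=\langle Y,EY\rangle_F+2\langle Y,ER\rangle_F+\langle R,ER\rangle_F-\langle R^\top ER,P\rangle_F.\tag{15}$$

The columns of $Z$ lie in $K$ subspaces of dimension at most $s$. Any $6s$ columns therefore lie in one of at most $K^{6s}$ fixed subspaces of dimension at most $s\min\{6s,K\}$. Let $\delta_0$ be the largest $\delta(S)$ over these subspaces. Let $\delta_i$ be the same maximum after adjoining $R_i$ to each of them.

If $R=0$, (14) suffices. Otherwise let $\mu_i=\|R_i\|^2/\|R\|_F^2$ and $\Delta^2=\sum_i\mu_i\delta_i^2$. By Lemma 5 and the Cauchy–Schwarz inequality, the first three terms of (15) have total absolute value at most $(100\,\delta_0+21\Delta)Q^2$.

For nonzero columns, let $\xi_{il}=\langle R_i,ER_l\rangle/(\|R_i\|\|R_l\|)$. Let $\mathcal C_1,\dots,\mathcal C_K$ be the clusters of $P$. Each block of $P$ has Frobenius norm at most $\sqrt s$. For any $\omega>0$, the last term of (15) is thus at most $Q^2$ times
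$$\sqrt s\sum_a\Big(\sum_{i,l\in\mathcal C_a}\mu_i\mu_l\xi_{il}^2\Big)^{1/2}\le\sqrt{s\omega}+\Big(sK\sum_{i,l}\mu_i\mu_l\,\xi_{il}^2\,\mathbf 1_{\xi_{il}^2>\omega}\Big)^{1/2}\triangleq\Xi .$$
By (12), the choice $\omega=C\log K/t$ ensures $\mathbb P(\xi_{il}^2>\omega)\le K^{-2}$. Then (13) and the Cauchy–Schwarz inequality give $\mathbb E\,\xi_{il}^2\mathbf 1_{\xi_{il}^2>\omega}\le C/(Kt)$.

The variable $100\,\delta_0+21\Delta+\Xi$ does not depend on $P$, and its expectation is at most $C\sqrt{H/t}$. By Markov's inequality it is at most $\varepsilon/3$ with probability at least $0.9$. Minimizing over $P$ completes the proof. ∎
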